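# Row-Stochastic Matrices Beat the Ramanujan Bound: Optimal Topologies for Weighted Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning with node weights $\lambda$ requires a sparse matrix that approximates the $\lambda$-weighted average. We determine how good such a matrix can be. First, for every finite profile of weights and degrees, we find the exact leading constant of the optimal mixing error as the average degree $d$ grows. The lower bound covers all nonnegative matrices on all directed graphs, and a reversible row-stochastic matrix attains it. Let $S\le1$ be the mean of $\sqrt{\lambda_i}$. Degrees proportional to $\lambda_i+\sqrt{\lambda_i}/S$ give error at most $(2S+o(1))/\sqrt d$. Thus every nonuniform profile allows a row-stochastic matrix to pass the Ramanujan limit $2/\sqrt d$, which binds all doubly stochastic matrices. The existing guideline, degrees proportional to weights, is strictly suboptimal for every such profile. Second, for every network size, weight vector and accuracy, we determine the minimum number of links up to a universal constant. This lower bound also allows signed matrices. For power-law weights, the resulting separations are polynomial in the network size.

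## 1. Introduction

We consider $n$ nodes that jointly solve

$$
\min_\theta\ F(\theta)=\frac1n\sum_{i=1}^n\lambda_iF_i(\theta),\qquad \lambda_i>0,\qquad \sum_{i=1}^n\lambda_i=n. \tag{1}
$$

The weights are prescribed, for example by the sizes of the local datasets. Liu, Kong, Lu, Yuan and Zhao [1] compare two ways of handling them.

- **Strategy I** multiplies each loss by $\lambda_i$ and mixes with a doubly stochastic matrix.
- **Strategy II** leaves the losses unchanged and mixes with a row-stochastic matrix whose stationary distribution is $\lambda/n$.

They give conditions under which Strategy II has the better convergence bound, and they recommend graphs with degrees proportional to the weights. Their comparison concerns Metropolis–Hastings matrices on a common undirected graph, and their recommendation optimizes a sufficient condition. This leaves the underlying design problem open:

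- **(Q1)** *Given the weights and a communication budget, how accurately can one round of mixing average?*
- **(Q2)** *If both are designed optimally, does a row-stochastic matrix contract faster than a doubly stochastic one?*
- **(Q3)** *How should degrees depend on weights, and do directed links help?*

**Main contributions.** We answer these questions with matching upper and lower bounds.

- **(C1)** We prove an Alon–Boppana theorem for prescribed stationary distributions, together with a matching construction. For weight profile $\lambda$ and degree profile $\delta$, the optimal error is $(c(\lambda,\delta)+o(1))/\sqrt d$, where $c$ is given by an explicit geometric program (Theorem 4.1). Directed links do not improve the constant.
- **(C2)** For arbitrary $n$ and $\lambda$, we give an explicit formula, tight up to a universal factor, for the number of links needed to reach any error (Theorem 5.1). Signed and directed matrices save at most a constant factor.
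- **(C3)** We obtain a closed-form degree rule whose error is within a factor $\sqrt2$ of optimal. For every nonuniform profile, it beats all doubly stochastic matrices and all designs with proportional degrees (Corollary 6.1). The gaps can be polynomial in $n$ (Corollary 6.2).

## 2. Related Works

**Topology in decentralized learning.** Nedić, Olshevsky and Rabbat [2] survey how mixing affects optimization. Exponential graphs [3] and EquiTopo [4] are sparse designs for uniform weights. Liang et al. [5] give near-optimal rates over row-stochastic networks in terms of the spectral gap and skewness of a given matrix. The fastest mixing chain problem [6] optimizes a reversible matrix on a given graph. We optimize the graph and the matrix together.

**Alon–Boppana bounds.** The nontrivial spectral radius of the random walk on a large $d$-regular graph is at least $2\sqrt{d-1}/d-o(1)$ [7]. Extensions to weighted edges appear in [8, 9, 10], so the constant $2$ for uniform node weights is essentially known. The simple random walk on a random graph with large prescribed expected degrees also has the constant $2$ [11]. Young [12] observed that the regular bound, written in terms of average degree, can fail for simple random walks on irregular graphs. To our knowledge, the optimal constant for a prescribed nonuniform stationary distribution was not known. Our proof uses the classical count of tree-like closed walks, and our program is related to Lehner's formula for norms of free operators [13].

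**Sparsification.** The theorem of Batson, Spielman and Srivastava [14] yields error $\rho$ with $O(n/\rho^2)$ links for any weights. Kyng et al. [15] sparsify complete graphs with product weights by splitting nodes into equal pieces and inserting expanders, a device that we also use. Neither bound improves when the weights are unequal. The entrywise sampling bound of Braverman et al. [16] gives $\tilde O(n+nS^2/\rho^2)$ entries in our setting, but the result is not stochastic. Theorem 5.1 preserves row sums and reversibility exactly, has no logarithmic factors, and is tight for each individual weight vector.

## 3. Preliminaries

### 3.1 Notations

Let $\pi=\lambda/n$, $u=(\sqrt{\pi_i})_i$, $\Pi=\mathbf 1\pi^\top$ and $D_\lambda=\mathrm{diag}(\lambda)$. We write $J$ for the uniform averaging matrix of the appropriate size, and $\pi(I)=\sum_{i\in I}\pi_i$. Angle brackets denote an unweighted mean, so $\langle\lambda\rangle=1$. We put

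$$
S=\langle\sqrt\lambda\rangle .
$$

Then $S\le1$, with equality only for uniform weights. For $X$ with rows $x_i$, let $\|X\|_\pi^2=\sum_i\pi_i\|x_i\|^2$. The same symbol denotes the induced operator norm. A *link* is a nonzero matrix entry, diagonal entries included.

### 3.2 The mixing error

For any real $n\times n$ matrix $M$, define

$$
\rho(M)=\|M-\Pi\|_\pi=\|A-uu^\top\|_2,\qquad A=D_\lambda^{1/2}MD_\lambda^{-1/2}. \tag{2}
$$

A row-stochastic matrix $W$ is *reversible* if $\pi_iW_{ij}=\pi_jW_{ji}$. In that case $\rho(W)$ is the second largest eigenvalue magnitude, called $\rho_\Lambda$ in [1]. For uniform weights, (2) is the usual contraction factor $\|W^{\rm ds}-J\|_2$ of a doubly stochastic matrix.

Our lower bounds do not require $M$ to be stochastic. They therefore also apply to $M=W^{\rm ds}D_\lambda$, the map by which Strategy I averages gradients in one round.

### 3.3 Two known results

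**Fact 3.1** (Bordenave and Collins [17]). *Let $P_1,\dots,P_k$ be independent uniform $K\times K$ permutation matrices, and let $C_1,\dots,C_k$ be fixed real $N\times N$ matrices. As $K\to\infty$, the norm of $\sum_s(C_s\otimes P_s+C_s^\top\otimes P_s^\top)$ on $\mathbb R^N\otimes\mathbf 1^\perp$ converges in probability. The limit is the norm of the same expression with each $P_s$ replaced by the left regular representation of the $s$-th generator of a free group.*

**Fact 3.2** (Marcus, Spielman and Srivastava [18]). *For all integers $h,k\ge1$, there is an $h\times h$ doubly stochastic matrix $P$ with at most $k$ links per row and $\|P-J\|_2\le2/\sqrt k$.*

For $k\ge3$, this follows from the existence of bipartite Ramanujan multigraphs of every size. For $k\le2$, take $P=I$.

## 4. The Sharp Mixing Limit

Fix $N$ classes with weights $\lambda_1,\dots,\lambda_N>0$ and relative degrees $\delta_1,\dots,\delta_N>0$, both of mean one. Each class contains $K$ nodes, so $n=NK$.

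Let $\rho_K(\lambda,\delta,d)$ be the infimum of $\rho(M)$ over nonnegative matrices with the following budget. For each class $a$, its rows contain at most $\delta_adK$ links in total, and so do its columns. Degrees may vary within a class, and the graph may be directed.

For a positive $N\times N$ matrix $t$ with row means $r_a$ and column means $r'_b$, put

$$
\Psi_a(t)=\frac1N\sum_{b=1}^N\frac{\lambda_a\lambda_b(1+r_a)(1+r'_b)}{t_{ab}},
\qquad
c(\lambda,\delta)^2=\inf_{t=t^\top,\ t_{ab}>0}\ \max_a\frac{\Psi_a(t)}{\delta_a}. \tag{3}
$$

Each $\Psi_a$ is a posynomial, so (3) is a convex problem in the variables $\log t_{ab}$.

**Theorem 4.1.** *For all profiles $\lambda$ and $\delta$ (see proof in Appendix A),*

$$
\lim_{d\to\infty}\sqrt d\,\liminf_{K\to\infty}\rho_K(\lambda,\delta,d)
=\lim_{d\to\infty}\sqrt d\,\limsup_{K\to\infty}\rho_K(\lambda,\delta,d)
=c(\lambda,\delta).
$$

*The limit is attained by reversible row-stochastic matrices in which every node of class $a$ has at most $\delta_ad$ links.*

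The matrices come from the following construction.

> **Algorithm 1: Build the graph and the mixing matrix**
>
> **Input:** weights $\lambda$, class size $K$, target error $\rho$, symmetric positive matrix $t$.
>
> 1. Let $m_{ab}$ be the smallest even integer that is at least $\lambda_a\lambda_b(1+r_a)(1+r_b)/(N\rho^2t_{ab})$.
> 2. For $a<b$, let $R_{ab}=R_{ba}^\top$ be a sum of $m_{ab}$ random permutation matrices of size $K$. Let $R_{aa}$ be a sum of $m_{aa}/2$ such matrices and their transposes. All permutations are uniform and independent.
> 3. Return the matrix $W$ with blocks $W_{ab}=\dfrac{\lambda_b}{Nm_{ab}}R_{ab}$.

## 5. Link Complexity for Arbitrary Weights

Theorem 4.1 keeps the weight profile fixed while the network grows. We now drop all asymptotic assumptions. Order the nodes so that $\pi_1\ge\dots\ge\pi_n$, and define

$$
\tau_k=\sum_{j>k}\sqrt{\pi_j},\qquad
B(\rho)=\sum_{i=1}^n\ \min_{0\le k\le n}\Big(k+\frac{\pi_i\tau_k^2}{\rho^2}\Big). \tag{4}
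$$

In the $i$-th term, node $i$ listens to the $k$ heaviest nodes and samples the others.

**Theorem 5.1.** *There is a universal constant $C$ such that the following hold for all $n$, all $\lambda$ and all $0<\rho<1$ (see proof in Appendix B).*

1. *Every real matrix $M$ with $m$ links and $\rho(M)\le\rho$ satisfies $B(\rho)\le272m+64n$.*
2. *Some reversible row-stochastic matrix $W$ with $\rho(W)\le\rho$ has at most $C(n+B(\rho))$ links.*

*Hence the sparsest row-stochastic matrix with error at most $\rho$ has $\Theta(n+B(\rho))$ links.*

**Remark 5.2 (The square-root law).** Taking $k=0$ gives $B(\rho)\le\tau_0^2/\rho^2=nS^2/\rho^2$. This is tight within a factor $4$ whenever $\rho^2\ge\pi_1^{3/2}\tau_0=\lambda_{\max}^{3/2}S/n$. Indeed, for every $k$, either $\tau_k\ge\tau_0/2$ or $k\ge\tau_0/(2\sqrt{\pi_1})\ge\pi_1\tau_0^2/(2\rho^2)$. In this range, the optimal average degree is $\Theta(1+S^2/\rho^2)$. For uniform weights, (4) gives the average degree $\Theta(\min\{n,\rho^{-2}\})$ required by doubly stochastic matrices.

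## 6. Head-to-Head Comparison and Degree Allocation

### 6.1 Fixed weight profiles

Consider the degree rule

$$
\delta^\star_a=\frac12\Big(\lambda_a+\frac{\sqrt{\lambda_a}}S\Big). \tag{5}
$$

**Corollary 6.1.** *For every weight profile, the following hold (see proof in Appendix C).*

| | Matrices | Degrees | Optimal constant in $c/\sqrt d$ |
|---|---|---|---|
| (a) | Row-stochastic | Rule (5) | $c\le2S$ |
| (b) | Row-stochastic | Any | $c\ge\sqrt2\,S$ |
| (c) | Row-stochastic | Proportional to $\lambda$ | $c\ge1+S^2$ |
| (d) | Row-stochastic | Regular | $c\ge2$ |
| (e) | Doubly stochastic, error $\lVert W^{\rm ds}-J\rVert_2$ | Any | $c\ge2$ |

For nonuniform weights, $2S<1+S^2<2$. At every sufficiently large degree, rule (5) therefore beats all designs in rows (c), (d) and (e) on large networks. Row (d) shows that unequal degrees are necessary for passing the constant $2$.

Algorithm 1 realizes (5) with $t_{ab}=\sqrt{\lambda_a\lambda_b}$. Its average degree is then at most $4S^2/\rho^2+2N$.

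### 6.2 Power-law weights

**Corollary 6.2.** *Fix $1<s<2$ and a sufficiently large constant $d$. Let $\lambda_i\propto i^{-s}$, and allow $dn$ links. As $n\to\infty$ (see proof in Appendix C):*

1. *The optimal row-stochastic error is $\Theta(n^{-(s-1)/2})$.*
2. *A row-stochastic matrix with $O(1+\lambda_i)$ links in row $i$ has error $\Omega(n^{-(s-1)/(2s)})$.*
3. *Every doubly stochastic matrix has $\|W^{\rm ds}-J\|_2=\Omega(1)$.*

Part 2 covers proportional degrees after rounding and clipping, as in [1], with any choice of matrix entries.

## 7. Convergence Rates

We now relate $\rho$ to optimization. In this section, $W$ is row-stochastic, $\pi^\top W=\pi^\top$, and $\rho=\rho(W)\le1/2$. The graph may be directed. Gradient tracking under Strategy II is

$$
\Theta^{t+1}=W(\Theta^t-\alpha Y^t),\qquad Y^{t+1}=WY^t+G^{t+1}-G^t,\qquad Y^0=G^0,
$$

where row $i$ of $G^t$ is a stochastic gradient of $F_i$ at $\theta_i^t$.

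**Assumption 7.1.** Each $F_i$ is $\beta$-smooth. Given the past, the stochastic gradients are independent and unbiased, with variance at most $\upsilon^2$. All nodes start from a point $\theta^0$ with $F(\theta^0)-\inf F\le\Delta$.

Let $c_\lambda=\sum_i\pi_i^2$ and $\zeta_0^2=\sum_i\pi_i\|\nabla F_i(\theta^0)-\nabla F(\theta^0)\|^2$.

**Proposition 7.2.** *The following hold (see proof in Appendix D).*

1. *Under Assumption 7.1 and $\alpha\le1/(12\beta)$, gradient tracking satisfies*

$$
\frac1T\sum_{t<T}\sum_i\pi_i\,\mathbb E\|\nabla F(\theta_i^t)\|^2
=O\Big(\frac{\Delta}{\alpha T}+\alpha\beta c_\lambda\upsilon^2+\alpha^2\beta^2\rho^2\Big(\upsilon^2+\frac{\zeta_0^2}T\Big)\Big).
$$

2. *Let $F_i(\theta)=(\theta-z_i)^2/2$ and $0<\alpha\le1$. Decentralized gradient descent, $\Theta\leftarrow W(\Theta-\alpha(\Theta-z))$, converges. Over all $z$ with $\|z-\Pi z\|_\pi\le\zeta$, its largest limiting error $\|\Theta-\Pi z\|_\pi$ lies between $\alpha\rho\zeta/(1+\rho)$ and $\alpha\rho\zeta/(1-\rho)$.*

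The analysis is standard, and its purpose is to show the dependence on small $\rho$. With $\alpha=\sqrt{\Delta/(\beta c_\lambda\upsilon^2T)}$, the network noise term in part 1 is dominated once $T\ge(\beta\Delta/\upsilon^2)\rho^4/c_\lambda^3$. Our matrices have $\rho^4=O(S^4/d^2)$, a factor $S^4$ below the guarantee from general sparsification. By part 2, our theorems also give the optimal tradeoff between links and bias for decentralized gradient descent on these quadratics.

## 8. Conclusions and Limitations

We have determined the optimal one-round mixing error for weighted decentralized learning: exactly at leading order for fixed profiles, and through a link count tight up to a universal factor in general. Unequal weights make averaging cheaper, provided the degrees also reflect their square roots.

The exact constant requires nonnegative entries and the limits $K\to\infty$, then $d\to\infty$. The constants in Theorem 5.1 are not optimized. The gain is small for mild heterogeneity; the vector $\lambda_A$ in [1] has $S\approx0.97$.

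Our bounds concern mixing matrices and are not minimax bounds over optimization algorithms. In particular, they do not show that Strategy I is always slower. If $W$ comes from Algorithm 1, then $WD_\lambda^{-1}$ is doubly stochastic and averages the rescaled gradients equally well, although its contraction factor obeys Corollary 6.1(e). Exact constants at fixed degree and for signed matrices remain open.

---

# Appendix

## A. Proof of Theorem 4.1

### A.1 Upper bound

Fix $\gamma>c(\lambda,\delta)$ and a symmetric positive $t$ with $\Psi_a(t)<\gamma^2\delta_a$ for all $a$. Run Algorithm 1 with $\rho=\gamma/\sqrt d$. A node of class $a$ has at most

$$
\sum_bm_{ab}\le\Psi_a(t)/\rho^2+2N
$$

links, which is at most $\delta_ad$ for large $d$.

The row sums of $W$ equal $\sum_b\lambda_b/N=1$. The matrix $A$ in (2) has blocks $h_{ab}R_{ab}$, where $h_{ab}=\sqrt{\lambda_a\lambda_b}/(Nm_{ab})$. It is symmetric, so $W$ is reversible.

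On vectors that are constant on classes, $A$ agrees with $uu^\top$. On the orthogonal complement, $uu^\top$ vanishes. By Fact 3.1, $\rho(W)$ converges in probability to the norm of a weighted adjacency operator $A_\infty$. In its graph, each vertex of class $a$ has $m_{ab}$ neighbors of class $b$, joined by edges of weight $h_{ab}$. This graph is a forest, because a nonbacktracking path spells a reduced word in the free group.

Root each component and put $y_a=(1+r_a)/\rho$. For a parent $v$ of class $a$ and a child $w$ of class $b$,

$$
2h_{ab}|f_vf_w|\le h_{ab}^2y_bf_v^2+f_w^2/y_b .
$$

Sum over the edges. Each vertex has at most one parent, so the coefficient of $f_v^2$ is at most

$$
\frac1{y_a}+\sum_bm_{ab}h_{ab}^2y_b
\le\frac{\rho}{1+r_a}+\sum_b\frac{\rho\,t_{ab}}{N(1+r_a)}=\rho .
$$

Thus $\|A_\infty\|\le\rho$, and $\limsup_K\rho_K\le\gamma/\sqrt d$ for all large $d$.

### A.2 Lower bound

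Let $\gamma>\liminf_d\sqrt d\,\liminf_K\rho_K$. We show that $\gamma\ge c(\lambda,\delta)$.

Choose a sequence of admissible matrices with $d\to\infty$, $K\ge e^d$ and

$$
\|A-uu^\top\|_2\le\rho:=\gamma/\sqrt d .
$$

All limits below are taken along this sequence.

**Step 1: Tree moments.** Let

$$
H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},
$$

whose indices are the rows and columns of $A$. The largest singular value of $A$ is eventually at most $2$, and all others are at most $\rho$. If $\psi$ concatenates the top left and right unit singular vectors, then

$$
(H^{2p})_{vv}\le4^p\psi_v^2+\rho^{2p}.
$$

Discard the at most $2\sqrt n$ indices with $\psi_v^2>n^{-1/2}$. Since $n\ge e^d$, the remaining indices satisfy, uniformly for each fixed $p$,

$$
(H^{2p})_{vv}\le(1+o(1))\rho^{2p}. \tag{6}
$$

Call an entry *small* if it is at most $\rho^{3/2}$. On the remaining indices, let $Q_{vw}=H_{vw}^2/\rho^2$ for small entries and $Q_{vw}=0$ otherwise. Then $Q_{vw}\le\rho$. By (6), the row sums of $Q$ are eventually at most $2$.

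Define vectors $\mu_p$ by

$$
\mu_0=\mathbf 1,\qquad \mu_{p+1}(v)=\sum_{k+l=p}\mu_k(v)\,(Q\mu_l)(v).
$$

Thus $\mu_p(v)$ sums the product of $Q$ over the edges of a rooted plane tree with $p$ edges. The sum ranges over all such trees and all labelings with root label $v$.

An injectively labeled tree is determined by the closed walk around it. Since $H$ is nonnegative, these labelings contribute at most $(H^{2p})_{vv}/\rho^{2p}$.

In any other labeling, some vertex repeats the label of a vertex earlier in depth-first order. Fix the tree and these two vertices, and sum the labels in reverse order. The repeating vertex contributes a factor at most $\rho$, and each other nonroot vertex contributes at most $2$. There are at most $4^p$ trees and $p^2$ pairs. Therefore, for each fixed $p$, eventually

$$
\mu_p(v)\le1+o(1)+8^pp^2\rho\le2 .
$$

**Step 2: A local inequality.** Fix $0<x<1$ and $\varepsilon>0$. Choose $P$ with $8\sum_{p\ge P}(p+1)x^{p+1}\le\varepsilon$, and let

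$$
y=\sum_{p=0}^Px^p\mu_p,\qquad\text{so that}\qquad 1\le y_v\le\frac2{1-x}.
$$

Expand $xy_v(Qy)_v$. The terms with $k+l<P$ sum to $y_v-1$, and the remaining terms sum to at most $\varepsilon$. Hence

$$
1+xy_v(Qy)_v\le(1+\varepsilon)y_v. \tag{7}
$$

**Step 3: Counting links.** Partition the remaining rows of each class into groups $I$ on which $y_I\le y_v<(1+\varepsilon)y_I$, where $y_I$ is a power of $1+\varepsilon$. Partition the columns into groups $L$ in the same way. The number of groups is bounded along the sequence. Write $\lambda_I,\lambda_L$ for their weights, and put

$$
f_I=\frac{|I|}n,\qquad f_L=\frac{|L|}n,\qquad
\sigma_{IL}=\frac{xy_Iy_L}n\sum_{i\in I,j\in L}Q_{ij},\qquad
\nu_{IL}=\frac{\rho^2}n\,\#\{\text{links in }I\times L\}.
$$

These numbers are bounded, so we pass to a subsequence on which they converge.

Test $A-uu^\top$ against the restrictions of $u$ to $I$ and $L$. This gives

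$$
\sum_{i\in I,j\in L}u_iu_jA_{ij}\ge f_If_L\lambda_I\lambda_L-\rho .
$$

Since $\|A\|_F^2\le4+n\rho^2$, the entries that are not small contribute at most

$$
\frac{\lambda_{\max}}n\,\frac{\|A\|_F^2}{\rho^{3/2}}=o(1).
$$

By Cauchy–Schwarz, the small entries contribute at most $\sqrt{\lambda_I\lambda_L\nu_{IL}\sigma_{IL}/(xy_Iy_L)}$. The limiting values therefore satisfy

$$
\nu_{IL}\sigma_{IL}\ge x\,y_Iy_L\,f_I^2f_L^2\,\lambda_I\lambda_L. \tag{8}
$$

Drop the groups whose limiting fraction is zero. For the others, define

$$
t_{IL}=\frac{\sigma_{IL}}{f_If_L},\qquad r_I=\sum_Lf_Lt_{IL},\qquad r'_L=\sum_If_It_{IL}.
$$

By (8), $t_{IL}>0$. Averaging (7) over a group gives $1+r_I\le(1+\varepsilon)^2y_I$ and $1+r'_L\le(1+\varepsilon)^2y_L$. With $\kappa=x(1+\varepsilon)^{-4}$, we obtain

$$
\nu_{IL}\ge\kappa\,f_If_L\,\frac{\lambda_I\lambda_L(1+r_I)(1+r'_L)}{t_{IL}}. \tag{9}
$$

**Step 4: Returning to the classes.** Draw $I$ from class $a$ with probabilities $Nf_I$, and independently draw $L$ from class $b$ with probabilities $Nf_L$. Define $\bar t_{ab}=\exp\mathbb E\log t_{IL}$, with row means $\bar r_a$ and column means $\bar r'_b$.

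Jensen's inequality gives $r_I\ge\frac1N\sum_b\exp(\mathbb E_{L\subset b}\log t_{IL})$. The map $h\mapsto\log(1+\frac1N\sum_be^{h_b})$ is convex, so

$$
\mathbb E\log(1+r_I)\ge\log(1+\bar r_a).
$$

The same holds for columns. Another application of Jensen's inequality yields

$$
\mathbb E\,\frac{(1+r_I)(1+r'_L)}{t_{IL}}\ge\frac{(1+\bar r_a)(1+\bar r'_b)}{\bar t_{ab}} .
$$

The row budget of class $a$ gives $\sum_{I\subset a}\sum_L\nu_{IL}\le\gamma^2\delta_a/N$. Together with (9), this shows $\kappa\Psi_a(\bar t)\le\gamma^2\delta_a$. The column budget similarly shows $\kappa\Psi_a(\bar t^\top)\le\gamma^2\delta_a$.

By convexity in $\log t$, the symmetric matrix with entries $\sqrt{\bar t_{ab}\bar t_{ba}}$ satisfies the same inequalities. Hence $\kappa\,c(\lambda,\delta)^2\le\gamma^2$. Letting $x\to1$ and $\varepsilon\to0$ completes the proof. ∎

## B. Proof of Theorem 5.1

Put $q_k=\sum_{j>k}\pi_j$, and identify node $j$ with the interval $V_j=(q_j,q_{j-1}]$ of length $\pi_j$. Let $\varphi=\pi_j^{-1/2}$ on $V_j$ and $\varphi=0$ on $(1,\infty)$. Let $\Phi(x)=\int_0^x\varphi$. The function $\varphi$ is nonincreasing, and

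$$
\int_0^\infty\varphi^2=n,\qquad \Phi(q_k)=\tau_k,\qquad \sum_{j\in Z}u_j\le\Phi(\pi(Z))\quad\text{for every node set }Z. \tag{10}
$$

### B.1 Lower bound

Let $E=A-uu^\top$, so that $\|E\|_2\le\rho$. Partition the nodes into the sets

$$
C_\ell=\{i:2^{-\ell-1}<q_{i-1}\le2^{-\ell}\},\qquad \ell\ge0.
$$

Fix a nonempty $C_\ell$ with last element $i^*$. Put $I=\{i^*\}\cup C_{\ell+1}$ and $p=\pi(I)$. The set $I$ is a range of consecutive indices, and the mass after it is at most $2^{-\ell-2}$. Thus

$$
p>2^{-\ell-2},\qquad |C_\ell|\,\pi_{i^*}\le\pi(C_\ell)\le2^{-\ell}<4p .
$$

Let $d_j$ count the links of row $j$ in the columns $I$, and let $m_\ell=\sum_jd_j$. Each column is used for at most two values of $\ell$, so $\sum_\ell m_\ell\le2m$.

**Full rows.** Call a row *full* if its support in $I$ has mass greater than $p/2$. A full row has $d_j>p/(2\pi_{i^*})\ge|C_\ell|/8$. If there are $k$ full rows, then

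$$
k|C_\ell|\le8m_\ell. \tag{11}
$$

**Other rows.** Put $\xi_j=\sum_{i\in I}E_{ji}u_i$ and $\eta_j=(\sum_{i\in I}\pi_iE_{ji}^2)^{1/2}$. The bound on $E$ gives

$$
\sum_j\xi_j^2\le\rho^2p,\qquad \sum_j\eta_j^2\le\rho^2p .
$$

Outside the support of row $j$, we have $E_{ji}=-u_ju_i$. By Cauchy–Schwarz on the support, a row that is not full satisfies

$$
u_jp/2\le\sqrt{d_j}\,\eta_j+|\xi_j| .
$$

When $d_j\ge1$, the right side is at most $\sqrt{d_j}(\eta_j+|\xi_j|)$. The sum of $u_j$ over these rows is therefore at most $4\rho\sqrt{m_\ell/p}$.

When $d_j=0$, we have $\xi_j=-u_jp$. These rows have total mass at most $\rho^2/p\le x_\ell:=2^{\ell+2}\rho^2$.

Any $n-k$ of the numbers $u_j$ sum to at least $\tau_k$. By (10),

$$
\tau_k\le4\rho\sqrt{m_\ell/p}+\Phi(x_\ell). \tag{12}
$$

**Summation.** Use this $k$ in every term of (4) with $i\in C_\ell$. By (11) and (12), these terms sum to at most

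$$
k|C_\ell|+\frac{2^{-\ell}\tau_k^2}{\rho^2}\le136\,m_\ell+\frac{8\,\Phi(x_\ell)^2}{x_\ell}.
$$

Since $\Phi$ is nondecreasing and $x_{\ell+1}=2x_\ell$, Hardy's inequality gives

$$
\sum_\ell\frac{\Phi(x_\ell)^2}{x_\ell}\le2\int_0^\infty\frac{\Phi(x)^2}{x^2}\,dx\le8\int_0^\infty\varphi^2=8n .
$$

Hence $B(\rho)\le272m+64n$.

### B.2 Upper bound

We construct a symmetric measure $\omega$ on $(0,1]^2$ with Lebesgue marginals and set

$$
W_{ij}=\omega(V_i\times V_j)/\pi_i .
$$

This matrix is row-stochastic and reversible. Regard a signed measure as the bilinear form $(f,g)\mapsto\int f(x)g(y)$ on $L^2(0,1]$. Testing on step functions shows that $\rho(W)$ is at most the norm of $\omega-\mathrm{Leb}$.

**Step 1: Dyadic quantities.** For $a\ge0$, let $X_a=(2^{-a-1},2^{-a}]$, and let $i(a)$ be the node containing the point $2^{-a-1}$. Nodes meeting $X_a$ have index at most $i(a)$. Nodes meeting $X_{a+1}$ have index at least $i(a)$. Define

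$$
w_a=\frac{2^{-a}}{\pi_{i(a)}},\qquad s_a=\frac{2^{-a}}{\sqrt{\pi_{i(a)}}},\qquad\text{so that}\qquad s_a^2=2^{-a}w_a,\qquad s_a\le4\int_{X_{a+1}}\varphi .
$$

Let $k_i$ be the smallest minimizer in the $i$-th term of (4). Adding the optimality inequalities for two indices shows that $k_i$ is nonincreasing in $i$. For $b\ge0$, put

$$
\kappa_b=k_{i(b)},\qquad
\mathcal A_b=\{a:2^{-a-1}<q_{\kappa_b}\},\qquad
U_b=4\max_{0\le b'\le b}(4/3)^{b-b'}\tau_{\kappa_{b'}} .
$$

Then

$$
\sum_{a\in\mathcal A_b}s_a\le4\tau_{\kappa_b}\le U_b,\qquad U_{b+1}\ge\tfrac43U_b. \tag{13}
$$

Every node $i$ meeting $X_{b+1}$ has $\tau_{k_i}\ge\tau_{\kappa_b}$. Bounding the maximum in $U_b^2$ by a sum therefore gives

$$
\sum_b2^{-b}U_b^2\le144\sum_b2^{-b}\tau_{\kappa_b}^2\le576\sum_i\pi_i\tau_{k_i}^2\le576\rho^2B(\rho). \tag{14}
$$

Let $L\ge1$ be the smallest integer with $2^{-L}\le\rho^2$.

**Step 2: Rectangles with $a+b<L$.** Here $2^{-a-b}>\rho^2$. Order each unordered pair so that $w_a\ge w_b$. We define $\omega$ on $X_a\times X_b$ and use its transpose on $X_b\times X_a$. When $a=b$, we average the two measures.

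*Case 1: $a\notin\mathcal A_b$.* Keep Lebesgue measure. If node $j$ meets $X_a$ and node $i$ meets $X_b$, then $j\le\kappa_b\le k_i$. All such rectangles and their transposes create at most $2\sum_ik_i\le2B(\rho)$ links.

*Case 2: $a\in\mathcal A_b$ and $w_a<1$.* Keep Lebesgue measure. Now $X_a\subset V_{i(a)}$, $X_b\subset V_{i(b)}$ and $\pi_{i(a)}\pi_{i(b)}>\rho^2$. At most $B(\rho)$ ordered pairs of nodes have this last property, because for every $i$ and $k$,

$$
k+\frac{\pi_i\tau_k^2}{\rho^2}\ge\sum_j\min\Big\{1,\frac{\pi_i\pi_j}{\rho^2}\Big\}.
$$

*Case 3: $a\in\mathcal A_b$ and $w_a\ge1$.* Cut both $X_a$ and $X_b$ into $h=\lceil w_a\rceil$ equal cells. Since $w_a\ge w_b$, each cell is shorter than every node it meets, so it meets at most two nodes. Take $P$ from Fact 3.2 with at most

$$
d_{ab}=\Big\lceil\frac{2^{-a-b}U_b}{\rho^2s_a}\Big\rceil
$$

links per row. The number inside the ceiling exceeds $1$ by (13). Give the pair of cells $(v,v')$ the density $hP_{vv'}$.

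This preserves both marginals on the rectangle. Its error has norm

$$
\sqrt{|X_a||X_b|}\;\|P-J\|_2\le\sqrt{2^{-a-b}/d_{ab}}\le e_{ab}:=\rho\sqrt{s_a/U_b}.
$$

It creates at most $4hd_{ab}\le16\cdot2^{-b}s_aU_b/\rho^2$ links. By (13) and (14), Case 3 creates $O(B(\rho))$ links in total.

Set $e_{ab}=0$ for all other ordered pairs. For nonzero columns $b\le b'$ of $e$, (13) gives

$$
\sum_ae_{ab}e_{ab'}\le\rho^2\sqrt{U_b/U_{b'}}\le\rho^2(3/4)^{(b'-b)/2}.
$$

The row sums of $e^\top e$ are thus at most $14\rho^2$, and $\|e\|_2\le4\rho$. The norm of a block operator is at most the norm of the matrix of its block norms. Including transposes, the total error of Step 2 is at most $8\rho$.

**Step 3: Rectangles with $a+b\ge L$.** Remove Lebesgue measure from all these rectangles. Their block norms form the symmetric matrix $2^{-(a+b)/2-1}\mathbf 1_{a+b\ge L}$, whose row sums are at most $2\rho$. The removal therefore causes error at most $2\rho$.

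To restore the marginals, let $Y_a=X_a$ for $a\le L$, and let $Y_{L+1}=(0,2^{-L-1}]$. The removed marginal has density $2^{a-L}$ on $Y_a$ for $a\le L$, and density $1$ on $Y_{L+1}$. Each of these $L+2$ intervals has lost the same mass, $2^{-L-1}$.

For each $a$, spread this mass uniformly on the graph of the decreasing affine map from $Y_a$ onto $Y_{L+1-a}$. The added measure is symmetric and restores the marginals. It has one block in each block row and column, so its norm is

$$
\max_a\frac{2^{-L-1}}{\sqrt{|Y_a||Y_{L+1-a}|}}\le2^{(1-L)/2}\le2\rho .
$$

The graphs join into one decreasing curve, which gives positive mass to at most $2n-1$ rectangles $V_i\times V_j$.

Altogether, $\rho(W)\le12\rho$, and $W$ has $O(n+B(\rho))$ links. Apply the construction with $\rho/12$ and use $B(\rho/12)\le144B(\rho)$. The final assertion of the theorem follows because a row-stochastic matrix has at least $n$ links. ∎

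## C. Proofs for the Comparison

### C.1 Proof of Corollary 6.1

**(a)** Take $t_{ab}=\sqrt{\lambda_a\lambda_b}$. Then $r_a=S\sqrt{\lambda_a}$, and

$$
\Psi_a(t)=(\sqrt{\lambda_a}+S\lambda_a)\,\langle\sqrt\lambda+S\lambda\rangle=4S^2\delta_a^\star .
$$

For the remaining parts, fix any symmetric positive $t$ and put $\gamma^2=\max_a\Psi_a(t)/\delta_a$.

**(b)** Use $(1+r_a)(1+r_b)\ge r_a+r_b$, symmetry and Cauchy–Schwarz:

$$
\gamma^2\ge\langle\Psi\rangle\ge2\big\langle\lambda_ar_a\langle\lambda_b/t_{ab}\rangle_b\big\rangle_a\ge2S^2 .
$$

**(c)** Let $\delta=\lambda$. Cauchy–Schwarz in the index $a$ gives

$$
\gamma^2\ge\langle\Psi/\lambda\rangle
=\Big\langle\lambda_b(1+r_b)\Big\langle\frac{1+r_a}{t_{ab}}\Big\rangle_a\Big\rangle_b
\ge\langle\sqrt{1+r}\rangle^2\,\big(1+\langle\lambda/r\rangle\big).
$$

Put $z=\langle\sqrt r\rangle$. Convexity of $x\mapsto\sqrt{1+x^2}$ gives $\langle\sqrt{1+r}\rangle^2\ge1+z^2$. Hölder's inequality applied to $\sqrt\lambda=(\lambda/r)^{1/4}(\sqrt r)^{1/2}\lambda^{1/4}$ gives $S^4\le\langle\lambda/r\rangle z^2$. Hence

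$$
\gamma^2\ge(1+z^2)(1+S^4/z^2)\ge(1+S^2)^2 .
$$

**(d)** Let $\delta=\mathbf 1$ and $R=\langle\sqrt{\lambda(1+r)}\rangle$. Cauchy–Schwarz gives $\gamma^2\ge\Psi_a\ge\lambda_a(1+r_a)R^2/r_a$. Therefore

$$
\gamma\sqrt{\lambda_a(1+r_a)}\ge\lambda_aR\,\frac{1+r_a}{\sqrt{r_a}}\ge2\lambda_aR .
$$

Averaging over $a$ gives $\gamma\ge2$.

**(e)** Apply Theorem 4.1 with one class. Then $c^2=\inf_{t>0}(1+t)^2/t=4$, and only the total number of links is constrained. ∎

### C.2 Proof of Corollary 6.2

We have $\pi_i=\Theta(i^{-s})$, and $\tau_k=\Theta(n^{1-s/2})$ for $k\le n/2$. In particular, $S=\Theta(n^{-(s-1)/2})$.

**Part 1.** Since $B(S)\le n$, Theorem 5.1 attains error $S$ whenever $d\ge2C$. Conversely, for some $c_s>0$,

$$
B(\rho)\ge\sum_i\min\{n/2,\ c_s\,i^{-s}n^{2-s}/\rho^2\}.
$$

The bound $B(\rho)=O(n)$ allows only boundedly many terms to equal $n/2$. This forces $\rho^2=\Omega(n^{1-s})$.

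**Part 2.** Let row $j$ have support $\mathcal N_j$ of size $d_j$. Row-stochasticity gives $Eu=0$, where $E=A-uu^\top$. Hence $\sum_{i\in\mathcal N_j}E_{ji}u_i=u_j(1-\pi(\mathcal N_j))$. By Cauchy–Schwarz,

$$
\sum_j\frac{\pi_j(1-\pi(\mathcal N_j))^2}{d_j}\le\sum_{i,j}\pi_iE_{ji}^2\le\rho(W)^2 .
$$

For $j\ge n^{1/s}$, we have $\lambda_j=O(1)$. Thus $d_j=O(1)$ and $1-\pi(\mathcal N_j)\ge q_{d_j}=\Omega(1)$. These rows have total mass $\Theta(n^{-(s-1)/s})$, which proves the claim.

**Part 3.** For uniform weights, $B(\rho)=\Theta(n\min\{n,\rho^{-2}\})$. The lower bound of Theorem 5.1 gives $\rho=\Omega(1)$. ∎

## D. Proof of Proposition 7.2

Let $Z=W-\Pi$. Then $Z\Pi=\Pi Z=0$ and $\|Z\|_\pi=\rho$.

**Part 1.** Put $\bar\theta^t=\pi^\top\Theta^t$, $\bar g^t=\pi^\top G^t$ and $e^t=(I-\Pi)\Theta^t$. We have $e^0=0$ and

$$
\bar\theta^{t+1}=\bar\theta^t-\alpha\bar g^t,\qquad
e^{t+1}=Ze^t-\alpha ZY^t,\qquad
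ZY^{t+1}=Z(ZY^t)+Z(G^{t+1}-G^t).
$$

Define

$$
\mathcal E^2=\sum_{t<T}\mathbb E\|e^t\|_\pi^2,\qquad
\Gamma^2=\sum_{t<T}\mathbb E\|\nabla F(\bar\theta^t)\|^2,\qquad
\mathcal D^2=\sum_{t<T-1}\mathbb E\|G^{t+1}-G^t\|_\pi^2 .
$$

Minkowski's inequality and $\rho\le1/2$, applied to the last two recursions, give $\mathcal E\le4\alpha\rho(\zeta_0+\upsilon+\mathcal D)$. Smoothness and the variance bound give

$$
\mathcal D\le2\upsilon\sqrt T+2\beta\mathcal E+\alpha\beta\big(\Gamma+\beta\mathcal E+\upsilon\sqrt T\big).
$$

Since $\alpha\beta\le1/12$, combining these bounds and absorbing the terms in $\mathcal E$ yields

$$
\beta\mathcal E\le8\alpha\beta\rho\big(\zeta_0+4\upsilon\sqrt T\big)+\Gamma/36. \tag{15}
$$

Given the past, $\bar g^t$ has variance at most $c_\lambda\upsilon^2$, and its mean is within $\beta\|e^t\|_\pi$ of $\nabla F(\bar\theta^t)$. As in the descent lemma of [1], smoothness gives

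$$
\mathbb EF(\bar\theta^{t+1})\le\mathbb EF(\bar\theta^t)-\frac\alpha2\mathbb E\|\nabla F(\bar\theta^t)\|^2+\frac{\alpha\beta^2}2\mathbb E\|e^t\|_\pi^2+\frac{\alpha^2\beta c_\lambda\upsilon^2}2 .
$$

Summing gives $\Gamma^2\le2\Delta/\alpha+\beta^2\mathcal E^2+\alpha\beta c_\lambda\upsilon^2T$. Substitute (15) and absorb the term in $\Gamma^2$. The claim follows because its left side is at most $2(\Gamma^2+\beta^2\mathcal E^2)/T$.

**Part 2.** The weighted mean converges to $\pi^\top z$. The disagreement follows $e\leftarrow(1-\alpha)Ze+\alpha Zz$, so it converges to $\alpha Rz$, where $R=(I-(1-\alpha)Z)^{-1}Z$. The Neumann series gives $\|R\|_\pi\le\rho/(1-\rho)$. The identity $Z=(I-(1-\alpha)Z)R$ gives $\|R\|_\pi\ge\rho/(1+\rho)$. Since $R\Pi=0$, the worst-case error is $\alpha\zeta\|R\|_\pi$. ∎
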